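\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{exmp}{Example}[section]
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}

\title{Optimal Bias in Non-parametric Estimation of the\\ Lipschitz Constant of Unknown Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of a finite abstraction of a stochastic system is governed by the \emph{Lipschitz constant} of its transition density. For an unknown $d$-dimensional system whose density has bounded third derivatives, \citet{Z24} gave the asymptotic bound $O(n^{-\frac1{3+d}})$ on the bias of estimating this constant from $n$ samples. We prove that the least worst-case bias is $\Theta(n^{-1})$ for $d=1$ and $\Theta(n^{-2/d})$ for $d\ge3$, and that its order lies between $n^{-1}$ and $n^{-1}\log^2n$ for $d=2$. The bounds are non-asymptotic and extend to every H\"older smoothness. We also determine the cost in variance. Among estimators with variance at most $\exp(n^\gamma)$, $\gamma<\frac d{6+2d}$, the least bias is $\Theta((\log n/n)^{\frac1{3+d}})$, which is also the order of the minimax error. For larger $\gamma$ and $d\ge2$ it is $n^{-2\min\{\gamma,1\}/d+o(1)}$. The main tool is a Jackson inequality for maxima over trees.
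\end{abstract}

\section{INTRODUCTION}

A standard way to certify a safety-critical stochastic system is to partition its state space and to model check the resulting finite Markov decision process (MDP). The error of this step is controlled by the cell diameter times the \emph{Lipschitz constant} (LC) $L$ of the transition density \citep{SA13}. If the system is accessible only through samples, then $L$ has to be estimated before a partition can be chosen.

\citet{Z24} do this by differentiating a kernel estimate of the density and averaging the resulting LC over independent runs of $n$ samples each. Averaging reduces the variance and leaves the bias unchanged. Accordingly, their main theorem (Theorem~3.4, extended to $d\ge2$ in their Section~3.3) concerns the bias. It states that, once higher-order terms are dropped,
\begin{equation}\label{eq:old}
|\E[\hat L]-L|=O\big(n^{-\frac1{3+d}}\big).
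\end{equation}
This leaves two questions: (i) how small can the bias be made with $n$ samples, and (ii) how much variance does a small bias cost?

Our main contribution answers (i). With the same data and the same smoothness, we replace \eqref{eq:old} by
\[
\sup_f|\E_f[\hat L]-L(f)|\le C\cdot
\begin{cases}n^{-1},&d=1,\\ n^{-1}\log^2n,&d=2,\\ n^{-2/d},&d\ge3,\end{cases}
\]
for all $n\ge2$. No estimator does better, except possibly by the logarithmic factor at $d=2$ (Theorem~\ref{thm:bias}). The exponent is thus more than doubled in every dimension.

For (ii) we find a threshold (Theorem~\ref{thm:trade}). The least bias has order $(\log n/n)^{1/(3+d)}$ as long as the variance is at most $\exp(n^\gamma)$ with $\gamma<d/(6+2d)$. Above the threshold we determine its exponent for all $d\ge2$. In particular, the estimator with optimal bias has a very large variance, as does every estimator that satisfies even \eqref{eq:old} uniformly in $f$. For verification from a single data set one should use the confidence bound of Section~\ref{sec:close}, whose width has optimal order. Section~\ref{sec:cases} compares the rates, and all proofs are in the supplementary material.

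\medskip\noindent\textbf{Related Work.}
Estimating the LC through a conditional kernel density estimate was suggested by \citet{Lav20} and analysed by \citet{Z24}. The most recent result known to us is that of \citet{ZS26}, who add asymptotic confidence bounds at the same rate $n^{-1/(3+d)}$. In regression models, \citet{HRC23} study the sample complexity of LC estimation, and \citet{PTPK26} give minimax rates for minimising smooth functions and their derivatives. The rate $(\log n/n)^{1/(3+d)}$ is the classical sup-norm rate for a derivative \citep{St82}, and the upper bound in Section~\ref{sec:close} uses only standard arguments.

Unbiased estimation of a polynomial approximation, together with lower bounds from moment-matched priors, is an established technique for non-smooth functionals \citep{LNS99,CL11,JVHW15}. \citet{DS89} showed that a vanishing bias can force an unbounded variance, \citet{HP12} proved impossibility results for non-differentiable functionals, and \citet{DSH23} gave quantitative bias--variance bounds in non-parametric models. These works do not determine the least bias for the LC.

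Our approximation theorem borrows from quantum query complexity, although nothing quantum is needed to read it. \citet{DW11} derived the univariate Jackson theorem from quantum algorithms. \citet{Go06} found the quantum query complexity of maximising a H\"older function, and his exponent corresponds to ours for $d\ge3$. His queries return the digits of a function value, so his algorithm does not yield a low-degree polynomial in the function. We adapt the dual adversary construction and the effective spectral gap argument of \citet{Re11} and \citet{LMRSS11} to real variables on a multiscale tree. Our use of Markov's inequality follows the lower bound of \citet{NS94} for the OR function.

\section{PRELIMINARIES}

\subsection{Problem Formulation}
Let $f(y,x)$ be the conditional density function (CoDF) of the next state $Y\in\R^d$ given the current state $X=x$. We observe independent pairs $Z_l=(X_l,Y_l)$, $l=1,\dots,n$, where $X_l$ is uniform on $D_X$ and $Y_l$ has density $f(\cdot,X_l)$. The value $Y_l$ may fall outside $D_Y$. Write $D=D_X\times D_Y$, $z=(x,y)$ and $g_i=\partial f/\partial x_i$. The LC is
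\[
L(f)=\max_{1\le i\le d}\ \max_{z\in D}|g_i(z)|.
\]
We take $D_X=D_Y=[0,1]^d$, so that $f$, viewed as a function of $z$, is the density of $Z_l$ on $D$. Rescaling another box only multiplies each $g_i$ by a known constant, which does not affect the arguments.

An \emph{estimator} is a measurable, possibly randomised, real function $T$ of the sample. For a class $\F$ of CoDFs, define
\[
b_n(V)=\inf\Big\{\sup_{f\in\F}|\E_f[T]-L(f)|\ :\ \sup_{f\in\F}\Var_f[T]\le V\Big\},\qquad b_n=b_n(\infty),
\]
where $T$ ranges over the estimators that are integrable under every $f\in\F$.

\subsection{Local Projections of the Derivatives}
Fix a smoothness $s>0$ and put $\ell=\lceil s\rceil-1$. On $[0,1]^{2d}$ consider the probability density $W(t)=\prod_m6t_m(1-t_m)$. Let $e_\alpha$, $\alpha\in\{0,\dots,\ell\}^{2d}$, be the tensor-product orthonormal polynomials for $W$.

Let $\mathcal Q_j$ be the set of the $4^{dj}$ closed dyadic subcubes of $D$ with side $h=2^{-j}$. For $Q=z_Q+h[0,1]^{2d}\in\mathcal Q_j$ and $z\in Q$, put $e_{Q,\alpha}(z)=e_\alpha((z-z_Q)/h)$ and
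\[
c_{i,Q,\alpha}=\int g_i(z_Q+ht)e_\alpha(t)W(t)\,dt,\qquad \Pi_Qg_i=\sum_\alpha c_{i,Q,\alpha}e_{Q,\alpha}.
\]
The weight $W$ vanishes on the boundary. If $f$ and $g_i$ are continuous, integration by parts therefore gives
\begin{equation}\label{eq:phi}
c_{i,Q,\alpha}=\E_f[\varphi_{i,Q,\alpha}(Z_1)],\qquad
\varphi_{i,Q,\alpha}(z)=-h^{-1-2d}\,\mathbf 1_Q(z)\,[\partial_i(e_\alpha W)]\Big(\frac{z-z_Q}h\Big).
\end{equation}
This identity is exact also for cubes that touch the boundary of $D$.

\subsection{Polynomial Approximation}
Degree always means total degree. We use two classical facts \citep[see][]{Be14,DL93}.
\begin{itemize}
\item \emph{Bernstein's theorem.} There is an absolute $c>0$ such that $\max_{|t|\le1}\big||t|-P(t)\big|\ge c/k$ for every $k\ge1$ and every polynomial $P$ of degree at most $k$.
\item \emph{Markov's inequality.} If $P$ has degree at most $k$, then $\max_{[0,1]}|P'|\le2k^2\max_{[0,1]}|P|$.
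\end{itemize}

\section{LC ESTIMATION WITH OPTIMAL BIAS}\label{sec:main}

From now on, $\F$ is the class of CoDFs that satisfy the following assumption with given $s,C_f,B>0$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d,s,C_f,B$.

\begin{assumption}\label{ass}
(a) The functions $f,g_1,\dots,g_d$ are continuous on $D$, and $f\le C_f$ on $D$.
(b) Along every segment in $D$ parallel to a coordinate axis, each $g_i$ is $\ell$ times differentiable, and its $\ell$-th derivative is H\"older continuous with exponent $s-\ell$ and constant $B$.
\end{assumption}

\begin{remark}
The setting of \citet{Z24} is $s=2$, where (b) follows from bounds on $\partial_{x_i}\partial_{y_j}^2f$ and $\partial_{x_i}\partial_{x_j}^2f$. The bound on $\partial_{x_i}^3f$ appears in their univariate assumption and in \citet{ZS26}, but it is missing from their multivariate assumption. It cannot be dropped. For $d\ge2$ and a small $c_0>0$, the densities equal to $c_0(1+t(y_1-\frac12)\sin\omega x_1)$ on $D$, $|t|\le1$, satisfy all the other conditions and have $L=c_0|t|\omega/2$. As $\omega$ is arbitrary, Bernstein's theorem would give $b_n=\infty$.
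\end{remark}

\subsection{Estimation Method for LC}
We first reduce $L$ to a function of finitely many expectations. For $Q\in\mathcal Q_j$ with parent $Q'\in\mathcal Q_{j-1}$, define the numbers $\theta_{i,Q,\alpha}(f)$ by
\begin{equation}\label{eq:theta}
\Pi_Qg_i-\Pi_{Q'}g_i=A_0\,2^{-js}\sum_\alpha\theta_{i,Q,\alpha}(f)\,e_{Q,\alpha}\quad\text{on }Q.
\end{equation}
Here $A_0$ is a normalising constant, and the term $\Pi_{Q'}g_i$ is omitted when $j=0$. For $Q\in\mathcal Q_J$, let $Q_j\in\mathcal Q_j$ be the cube containing $Q$. For an arbitrary vector $\theta$ indexed by the triples $(i,Q,\alpha)$ of levels $0,\dots,J$, put
\begin{equation}\label{eq:FJ}
F_J(\theta)=\max_{Q\in\mathcal Q_J}F_Q(\theta),\qquad
F_Q(\theta)=\max_i\max_{z\in Q}\Big|A_0\sum_{j=0}^J2^{-js}\sum_\alpha\theta_{i,Q_j,\alpha}\,e_{Q_j,\alpha}(z)\Big|.
\end{equation}

\begin{lemma}\label{lem:proj}
One can choose $A_0=A_0(d,s,C_f,B)$ such that the following hold for all $f\in\F$, $j,J\ge0$ and $Q\in\mathcal Q_j$.
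\begin{itemize}
\item[(a)] $\max_Q|g_i-\Pi_Qg_i|\le C2^{-js}$.
\item[(b)] For $u=(i,Q,\alpha)$ we have $|\theta_u(f)|\le1$ and $\theta_u(f)=\E_f[\chi_u(Z_1)]$, where $\chi_u$ does not depend on $f$ and $|\chi_u|\le C2^{j(s+1+2d)}$.
\item[(c)] $|F_J(\theta(f))-L(f)|\le C2^{-Js}$.
\end{itemize}
\end{lemma}

Every polynomial of degree at most $n$ in $\theta(f)$ has an unbiased estimator, so it remains to approximate $F_J$. The useful feature of \eqref{eq:FJ} is that $F_Q$ involves only the cubes that contain $Q$. For nodes of a rooted tree, write $|u|$ for the depth of $u$, and $u\preceq v$ if $u$ lies on the path from the root to $v$.

\begin{theorem}[\textbf{Jackson Inequality for Trees}]\label{thm:tree}
Consider a finite rooted tree with $M$ nodes, of which $N_j$ have depth $j$, and let $\lambda_j>0$. For each leaf $v$, let $F_v:[-1,1]^M\to\R$ satisfy
\[
|F_v(\theta)-F_v(\theta')|\le\sum_{u\preceq v}\lambda_{|u|}|\theta_u-\theta'_u|.
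\]
Put $F=\max_vF_v$ and $S=\big(\sum_jN_j^{1/4}\lambda_j^{1/2}\big)^2$. For every $k\ge1$ there is a real polynomial $P$ of degree at most $k$ with
\[
\max_{[-1,1]^M}|P-F|\le C_0\,S/k,
\]
where $C_0$ is an absolute constant.
\end{theorem}

Algorithm~\ref{alg} combines these two statements. Its first two steps do not use the data.

\begin{algorithm}[h]
\caption{Estimating the LC with small bias}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Samples $Z_1,\dots,Z_n$, constants $s,C_f,B$, and a degree $k$ with $2\le k\le n$
\STATE Set $J=\lceil d^{-1}\log_2k\rceil$
\STATE Let $P_k$ be a best uniform approximation of $F_J$ on $\{\|\theta\|_\infty\le1\}$ by a polynomial of degree at most $k$
\STATE Replace each monomial $\theta_{u_1}\cdots\theta_{u_l}$ of $P_k$ (indices may repeat) by $\chi_{u_1}(Z_1)\cdots\chi_{u_l}(Z_l)$
\ENSURE The resulting number $\hat L_k$
\end{algorithmic}
\end{algorithm}

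\subsection{Bias of the Estimation}
Define
\[
\rho_k=\begin{cases}k^{-1},&d<s,\\ k^{-1}\log^2k,&d=s,\\ k^{-s/d},&d>s.\end{cases}
\]

\begin{lemma}\label{lem:alg}
For $2\le k\le n$ we have $\sup_{f\in\F}|\E_f[\hat L_k]-L(f)|\le C\rho_k$ and $|\hat L_k|\le k^{Ck}$.
\end{lemma}

The choice $k=n$ gives the upper half of our main result.

\begin{theorem}[\textbf{Optimal Bias}]\label{thm:bias}
For all $d\ge1$, $s>0$ and $n\ge2$,
\[
c\,n^{-\min\{1,\,s/d\}}\ \le\ b_n\ \le\ \sup_{f\in\F}|\E_f[\hat L_n]-L(f)|\ \le\ C\rho_n.
\]
In particular, $b_n=\Theta(n^{-\min\{1,s/d\}})$ whenever $d\ne s$.
\end{theorem}

\begin{remark}
The case $s=1$ needs only second derivatives of $f$. Its rate $n^{-1/d}$, with a logarithmic factor when $d=1$, is already faster than \eqref{eq:old} in every dimension.
\end{remark}

\subsection{Bias under a Variance Constraint}
Put
\[
r_n=\Big(\frac{\log n}n\Big)^{\frac s{2s+2+2d}},\qquad\gamma_0=\frac d{2s+2+2d}.
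\]
For $s=2$ these are $(\log n/n)^{1/(3+d)}$ and $d/(6+2d)$.

\begin{theorem}[\textbf{Price of a Small Bias}]\label{thm:trade}
Fix $\gamma>0$ and let $\bar\gamma=\min\{\gamma,1\}$.
\begin{itemize}
\item[(a)] If $\gamma<\gamma_0$, then $c_\gamma r_n\le b_n(e^{n^\gamma})\le Cr_n$ for all large $n$, where $c_\gamma>0$ may also depend on $\gamma$.
\item[(b)] If $\gamma\ge\gamma_0$, then
\[
n^{-\min\{1,\,s\bar\gamma/d\}-o(1)}\le b_n(e^{n^\gamma})\le n^{-\bar\gamma\min\{1,\,s/d\}+o(1)}.
\]
In particular, $b_n(e^{n^\gamma})=n^{-s\bar\gamma/d+o(1)}$ whenever $d\ge s$.
\end{itemize}
\end{theorem}

\begin{remark}
With bandwidth $h$, the Gaussian kernel estimate of \citet{Z24} is a convex combination $\sum_lw_l(x)K_h(y-Y_l)$ with $K_h\le h^{-d}$ and $|\partial_{x_i}w_l|\le h^{-2}w_l$ on $D_X$. Its LC is thus at most $h^{-2-d}$, which is polynomial in $n$ for their bandwidth. By part (a), its worst-case bias is at least of order $(\log n/n)^{1/(3+d)}$. Hence \eqref{eq:old} cannot hold uniformly over $\F$ for that estimator.
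\end{remark}

\section{DATA-DRIVEN CLOSENESS GUARANTEE}\label{sec:close}

Verification needs an upper bound on $L$ that holds with high probability. Choose $j$ such that $r_n^{1/s}/2<2^{-j}\le r_n^{1/s}$, and define
\[
\hat c_{i,Q,\alpha}=\frac1n\sum_{l=1}^n\varphi_{i,Q,\alpha}(Z_l),\qquad
\tilde L=\max_i\max_{Q\in\mathcal Q_j}\max_{z\in Q}\Big|\sum_\alpha\hat c_{i,Q,\alpha}e_{Q,\alpha}(z)\Big|.
\]

\begin{theorem}\label{thm:risk}
For $n\ge2$, $\beta\in(0,1)$ and $f\in\F$, with probability at least $1-\beta$,
\[
|\tilde L-L(f)|\le w_{n,\beta}:=Cr_n\Big(1+\frac{\log(1/\beta)}{\log n}\Big).
\]
Moreover, $\E_f[(\tilde L-L(f))^2]\le Cr_n^2$. Conversely, for all large $n$, every estimator $T$ satisfies
\[
\sup_{f\in\F}\mathbb P_f\big(|T-L(f)|>cr_n\big)>1/32.
\]
\end{theorem}

\begin{remark}
A single estimator can have both the bias of $\hat L_n$ and the accuracy in probability of $\tilde L$. Let $\Xi$ be an independent Bernoulli variable with mean $1/n$. Then $\tilde L+n\Xi(\hat L_n-\tilde L)$ has bias at most $C\rho_n$, and it is within $Cr_n$ of $L(f)$ with probability at least $1-2/n$. Its variance is still subject to Theorem~\ref{thm:trade}.
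\end{remark}

Now partition $D_X$ into finitely many cells of $\ell_1$-diameter at most $\delta$, and pick a representative point in each. Let $\hat\Sigma$ be the finite abstraction of the system $\Sigma$ that uses the transition probabilities from these points and has one absorbing state for the complement of $D_X$. Consider a bounded-until formula $\Psi=\phi_1\,\mathcal U^{\le k_0}\phi_2$, where $\phi_1$ and $\phi_2$ hold on unions of cells and fail outside $D_X$. Inserting Theorem~\ref{thm:risk} into the argument of \citet{SA13} gives a guarantee without asymptotic terms.

\begin{corollary}\label{cor}
With probability at least $1-\beta$, for all such partitions and all initial states,
\[
|P(\Sigma\vDash\Psi)-P(\hat\Sigma\vDash\Psi)|\le k_0\,\delta\,(\tilde L+w_{n,\beta}).
\]
\end{corollary}

\section{CASE STUDIES}\label{sec:cases}

\begin{exmp}[Bounded third derivatives]
The table evaluates our bounds for $s=2$ in the dimensions used in the experiments of \citet{Z24}.
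\begin{center}
\begin{tabular}{ccccc}
\hline
$d$&Bias bound \eqref{eq:old}&Bias of $\hat L_n$&Lower bound on $b_n$&Threshold $\gamma_0$\\\hline
1&$n^{-1/4}$&$n^{-1}$&$n^{-1}$&$1/8$\\
2&$n^{-1/5}$&$n^{-1}\log^2n$&$n^{-1}$&$1/5$\\
7&$n^{-1/10}$&$n^{-2/7}$&$n^{-2/7}$&$7/20$\\\hline
\end{tabular}
\end{center}
\end{exmp}

\begin{exmp}[Linear Gaussian systems]
Let $Y=AX+w$, where $w$ is standard Gaussian and a bound on $\|A\|$ is known. Assumption~\ref{ass} then holds for $s=d+1$ with known constants. Algorithm~\ref{alg} with $k=n$ has bias $O(1/n)$ in every dimension, although it does not use the parametric form.
\end{exmp}

\section{CONCLUSION}
We determined the exponent of the least worst-case bias of LC estimation for every dimension and smoothness, and its exact order for $d\ne s$. We also showed that a bias of smaller order than the minimax error $r_n$ requires a variance exponential in a power of $n$. Two gaps remain: the factor $\log^2n$ when $d=s$, and the exponent in Theorem~\ref{thm:trade}(b) when $d<s$ and $\gamma<1$.

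\clearpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{SUPPLEMENTARY OF SECTION~\ref{sec:main}}

\subsection{Preparation for the Upper Bounds}

\begin{lemma}\label{lem:thr}
In the setting of Theorem~\ref{thm:tree}, let $t\in\R$ and $\epsilon>0$. There is a polynomial $p:[-1,1]^M\to[0,1]$ of degree at most $CS/\epsilon$, with $C$ absolute, such that $p\ge3/4$ on $\mathcal A=\{F\ge t+\epsilon\}$ and $p\le1/4$ on $\mathcal B=\{F\le t\}$.
\end{lemma}

\begin{proof}
If $\mathcal A$ or $\mathcal B$ is empty, a constant polynomial suffices. Otherwise $\epsilon\le2\sum_j\lambda_j\le2S$. Put $\eta_j=\epsilon N_j^{1/4}(S\lambda_j)^{-1/2}$ and write $\eta_u=\eta_{|u|}$. Then
\begin{equation}\label{eq:eta}
\sum_j\lambda_j\eta_j=\epsilon,\qquad\sum_j\sqrt{N_j}/\eta_j=S/\epsilon.
\end{equation}

\emph{Step 1: a factorisation.}
Fix $\phi\in C_c^\infty(-1,1)$ of the form $\phi(x)=\int e^{\mathrm i\omega x}\nu(d\omega)$, where $\nu$ is a probability measure with $\kappa=\int|\omega|\,\nu(d\omega)<\infty$. The normalised autocorrelation of a smooth bump is such a function. Let
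\[
\zeta(x)=-\int_0^1\!\!\int\mathrm i\omega\,e^{\mathrm i\tau\omega x}\,\nu(d\omega)\,d\tau.
\]
Then $x\zeta(x)=1-\phi(x)$, and $\zeta$ is the Fourier transform of a complex measure of total variation at most $\kappa$. For a node $u$ and $\Delta\in\R^M$, put
\[
K_u(\Delta)=\eta_u^{-1}\zeta(\Delta_u/\eta_u)\prod_{u'\prec u}\phi(\Delta_{u'}/\eta_{u'}).
\]
Thus $K_u(\Delta)=\int e^{\mathrm i\omega\cdot\Delta}\mu_u(d\omega)$ for a complex measure $\mu_u$ on $\R^M$ of total variation at most $\kappa/\eta_u$.

In the Hilbert space $\mathcal H_u=L^2(|\mu_u|)$, consider the functions $a_u(\theta)=e^{\mathrm i\omega\cdot\theta}\,d\mu_u/d|\mu_u|$ and $b_u(\theta')=e^{\mathrm i\omega\cdot\theta'}$ of $\omega$. With inner products linear in the first argument,
\[
\langle a_u(\theta),b_u(\theta')\rangle=K_u(\theta-\theta'),\qquad\|a_u(\theta)\|^2,\ \|b_u(\theta')\|^2\le\kappa/\eta_u.
\]

For each $\theta\in\mathcal A$, fix a leaf $v=v(\theta)$ with $F_v(\theta)=F(\theta)$. Let $\theta'\in\mathcal B$ and $\Delta=\theta-\theta'$. Since $F_v(\theta)-F_v(\theta')\ge\epsilon$, the first identity in \eqref{eq:eta} shows that $|\Delta_u|\ge\eta_u$ for some $u\preceq v$. Telescoping along the path gives
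\begin{equation}\label{eq:tele}
\sum_{u\preceq v}\Delta_uK_u(\Delta)=1-\prod_{u\preceq v}\phi(\Delta_u/\eta_u)=1.
\end{equation}
Let $R=\kappa S/\epsilon$. In $\mathcal H=\bigoplus_u\mathcal H_u$, define
\[
a(\theta)=\frac1{\sqrt{3R}}\Big(\mathbf 1_{u\preceq v(\theta)}N_{|u|}^{1/4}a_u(\theta)\Big)_u,\qquad
b(\theta')=\sqrt{3R}\,\Big(N_{|u|}^{-1/4}b_u(\theta')\Big)_u.
\]
Let $\Theta$ and $\Theta'$ be the self-adjoint contractions of $\mathcal H$ that multiply $\mathcal H_u$ by $\theta_u$ and $\theta'_u$, respectively. At depth $j$ a path has at most one node and the tree has $N_j$. Hence \eqref{eq:eta} and \eqref{eq:tele} give, for all $\theta\in\mathcal A$ and $\theta'\in\mathcal B$,
\begin{equation}\label{eq:wit}
\|a(\theta)\|^2\le\tfrac13,\qquad\|b(\theta')\|^2\le3R^2,\qquad\langle(\Theta-\Theta')a(\theta),b(\theta')\rangle=1.
\end{equation}

\emph{Step 2: an operator that is affine in $\theta$.}
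For $\theta'\in\mathcal B$, put
\[
\xi(\theta')=\big(1,\ \Theta'b(\theta'),\ -b(\theta')\big)\in\mathbb C\oplus\mathcal H\oplus\mathcal H,
\]
so that $\|\xi(\theta')\|^2\le1+6R^2$. Let $\Lambda$ be the orthogonal projection onto the closed span of these vectors. For any $\theta\in[-1,1]^M$, define operators on $\mathbb C\oplus\mathcal H$ by
\[
U_\theta(x,a)=(x,a,\Theta a)/\sqrt2,\qquad A_\theta=\Lambda U_\theta.
\]
Then $A_\theta$ is affine in $\theta$ and $\|A_\theta\|\le1$. Write $\mathbf e=(1,0)\in\mathbb C\oplus\mathcal H$.

If $\theta\in\mathcal A$, then \eqref{eq:wit} gives, for every $\theta'\in\mathcal B$,
\[
\sqrt2\,\langle U_\theta(1,a(\theta)),\xi(\theta')\rangle=1-\langle(\Theta-\Theta')a(\theta),b(\theta')\rangle=0.
\]
Hence $(1,a(\theta))\in\ker A_\theta$. If $\theta'\in\mathcal B$, then $A_{\theta'}^*\xi(\theta')=U_{\theta'}^*\xi(\theta')=\mathbf e/\sqrt2$.

\emph{Step 3: the polynomial.}
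Let $m=\lceil(8+48R^2)^{1/2}\rceil$. Since $S/\epsilon\ge1/2$, we have $m\le CS/\epsilon$. Let $q$ be the polynomial of degree $m-1$ defined by
\[
q(\sin^2\tau)=\Big(\frac{\sin m\tau}{m\sin\tau}\Big)^2.
\]
It satisfies $q(0)=1$, and $0\le q(x)\le1$ and $xq(x)\le m^{-2}$ on $[0,1]$. Define
\[
p(\theta)=\langle q(A_\theta^*A_\theta)\mathbf e,\mathbf e\rangle.
\]
This is a polynomial of degree at most $2m$ with values in $[0,1]$ on the cube. In particular its coefficients are real.

For $\theta\in\mathcal A$, the spectral theorem shows that $p(\theta)$ is at least the squared norm of the projection of $\mathbf e$ onto $\ker A_\theta$. Thus $p(\theta)\ge(1+\|a(\theta)\|^2)^{-1}\ge3/4$. For $\theta'\in\mathcal B$, with $A=A_{\theta'}$ and $\xi=\xi(\theta')$,
\[
p(\theta')=2\langle q(A^*A)A^*\xi,A^*\xi\rangle=2\langle AA^*q(AA^*)\xi,\xi\rangle\le\frac{2(1+6R^2)}{m^2}\le\frac14.\qedhere
\]
\end{proof}

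\subsection{Preparation for the Lower Bounds}\label{sec:family}

Let $c_0=\min\{1,C_f/2\}$, and let $f_0(\cdot,x)$ be the uniform density on $[0,1/c_0]\times[0,1]^{d-1}$ for every $x$. Fix a nonzero $\psi\in C_c^\infty((0,1)^{2d})$ with $|\psi|\le1$ and $\int\psi(x,y)\,dy=0$ for all $x$.

Let $1/h$ be a positive integer. Divide $D$ into $N=h^{-2d}$ cubes $Q$ of side $h$, and put $\psi_Q(z)=\psi((z-z_Q)/h)$. For $\vartheta\in[-1,1]^N$, define the CoDF
\[
f_\vartheta=f_0\Big(1+a\sum_Q\vartheta_Q\psi_Q\Big),\qquad a=a_0h^{s+1},\quad0<a_0\le\tfrac12.
\]
On $D$, the derivatives of order $l\le\ell+1$ of $\partial_{x_i}f_\vartheta$ are bounded by $Ca_0h^{s-l}$. Over a distance $t$, those of order $\ell$ therefore change by at most $Ca_0h^{s-\ell}\min\{1,t/h\}\le Ca_0t^{s-\ell}$. We fix $a_0$, independently of $h$, so small that every $f_\vartheta$ lies in $\F$. The bumps have disjoint supports, so
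\[
L(f_\vartheta)=\epsilon_h\max_Q|\vartheta_Q|,\qquad\epsilon_h=c_1h^s,\quad c_1=c_0a_0\max_i\|\partial_{x_i}\psi\|_\infty>0.
\]

Averaging out the randomisation of an estimator preserves its mean and does not increase its second moment. We may thus assume that $T$ is a function of the sample. Then
\begin{equation}\label{eq:lik}
\E_\vartheta[T]=\E_0\Big[T\prod_QR_Q(\vartheta_Q)\Big],\qquad R_Q(t)=\prod_{l:\,Z_l\in Q}\big(1+at\psi_Q(Z_l)\big).
\end{equation}
This is a polynomial of degree at most $n$ in $\vartheta$. The next two lemmas concern estimators that satisfy
\begin{equation}\label{eq:small}
|\E_\vartheta[T]-L(f_\vartheta)|\le\epsilon_h/16\quad\text{for all }\vartheta\in[-1,1]^N.
\end{equation}

\begin{lemma}\label{lem:markov}
Assume \eqref{eq:small}. Let $\pi_0$ and $\pi_1$ be probability measures on $[-\frac12,\frac12]$ and $[-1,1]$, respectively, with $\pi_1(\{1\})=q>0$. For $t\in[0,1]$, put
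\[
G(t)=\int\E_\vartheta[T]\ \big((1-t)\pi_0+t\pi_1\big)^{\otimes N}(d\vartheta).
\]
If a real polynomial $G_k$ of degree at most $k$, $k\ge1$, is within $\epsilon_h/16$ of $G$ on $[0,1]$, then $Nq\le36k^2$.
\end{lemma}

\begin{proof}
We may assume $Nq\ge3$. For every $t\in[0,1]$, the value $G_k(t)$ is within $2\epsilon_h/16$ of the prior mean of $\epsilon_h\max_Q|\vartheta_Q|$. Hence $|G_k|\le18\epsilon_h/16$ on $[0,1]$, and $G_k(0)\le10\epsilon_h/16$.

At $t_*=3/(Nq)$, some $\vartheta_Q$ equals $1$ with probability at least $1-e^{-3}\ge15/16$. Hence $G_k(t_*)\ge13\epsilon_h/16$. The mean value theorem and Markov's inequality now give
\[
Nq\,\epsilon_h/16\le\max_{[0,1]}|G_k'|\le36k^2\epsilon_h/16.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:var}
For every $\eta\in(0,1)$ there are $c_\eta,h_\eta>0$ with the following property. Suppose that $h\le h_\eta$ and $nh^{2s+2+2d}\le c_\eta\log(1/h)$. If $T$ satisfies \eqref{eq:small} and $\E_\vartheta[T^2]\le V$ for all $\vartheta$, then
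\[
h^{-d(1-\eta)}\le C\log(2+V/\epsilon_h^2).
\]
\end{lemma}

\begin{proof}
Let $K=18^{2/\eta}$. Choose $h_\eta\le1/2$ so that $\tau:=2Ka^2\le1$ for $h\le h_\eta$. Since $na^2/N=a_0^2nh^{2s+2+2d}$, we can choose $c_\eta$ so that $2\tau n/N\le\log N$. Put $r=\lceil2\log N/\log K\rceil$ and $q=18^{-r}$. Then
\[
K^r\ge N^2,\qquad q\ge N^{-\eta}/18.
\]

\emph{Step 1: priors with $r$ equal moments.}
Let $\pi_0$ be uniform on the points $t_l=l/r-1/2$, $l=0,\dots,r$. Let $w_l$ be the value at $1$ of the $l$-th Lagrange basis polynomial for these points. Then $\sum_lw_lt_l^m=1$ for $0\le m\le r$, and
\[
|w_l|\le\frac{(3r/2)^r}{l!\,(r-l)!}\le\frac{(3r)^r}{r!}\le9^r.
\]
Thus $q|w_l|\le2^{-r}\le1/(r+1)$. It follows that
\[
\pi_1=\pi_0+q\Big(\delta_1-\sum_lw_l\delta_{t_l}\Big)
\]
is a probability measure with $\pi_1(\{1\})=q$, and that its moments agree with those of $\pi_0$ up to order $r$.

\emph{Step 2: a bound on $G$ in the complex plane.}
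Put $M_Q=\int R_Q\,d\pi_0$ and $H_Q=\int R_Q\,d(\pi_1-\pi_0)$. By \eqref{eq:lik}, the function $G$ of Lemma~\ref{lem:markov} is the polynomial
\[
G(t)=\E_0\Big[T\prod_Q(M_Q+tH_Q)\Big].
\]
Let $t\in\mathbb C$ with $|t|\le2$. We have $\E_0[T^2\prod_QM_Q]\le V$, because the left side is a prior mean of $\E_\vartheta[T^2]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
|G(t)|^2\le V\,\E_0\Big[\prod_Q\frac{|M_Q+tH_Q|^2}{M_Q}\Big].
\end{equation}

Let $\E'$ denote expectation under $f_0$, conditional on which cube, if any, contains each observation. Let $n_Q$ be the number of observations in $Q$. Conditionally, the observations in $D$ are independent and uniform on their cubes. So the factors in \eqref{eq:cs} are conditionally independent, $\E'[M_Q]=1$, $\E'[H_Q]=0$, and
\[
\E'\big[|M_Q+tH_Q|^2/M_Q\big]=1+|t|^2\,\E'[H_Q^2/M_Q].
\]

The prior $\pi_0$ is symmetric and $a\le1/2$. The arithmetic--geometric mean inequality therefore gives
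\[
M_Q\ge\int\sqrt{R_Q(x)R_Q(-x)}\,\pi_0(dx)\ge(1-a^2)^{n_Q/2}\ge e^{-a^2n_Q}.
\]
With $\mu=\int\psi^2\le1$, we have $\E'[R_Q(x)R_Q(x')]=(1+a^2\mu xx')^{n_Q}$. By Step~1,
\[
\E'[H_Q^2]=\sum_{m>r}\binom{n_Q}m(a^2\mu)^m\Big(\int x^m\,d(\pi_1-\pi_0)\Big)^2\le4\sum_{m>r}\frac{(a^2n_Q)^m}{m!}\le4K^{-r}e^{Ka^2n_Q}.
\]
Consequently, the expectation in \eqref{eq:cs} is at most $\E_0\big[\prod_Q(1+16N^{-2}e^{\tau n_Q})\big]$.

Each cube has probability at most $1/N$ under $f_0$. For any set $\mathcal S$ of cubes,
\[
\E_0\Big[\exp\Big(\tau\sum_{Q\in\mathcal S}n_Q\Big)\Big]\le\Big(1+(e^\tau-1)\frac{|\mathcal S|}N\Big)^n\le e^{2\tau n|\mathcal S|/N}\le N^{|\mathcal S|}.
\]
Expanding the product as a sum over $\mathcal S$ bounds its expectation by $(1+16/N)^N\le e^{16}$. Hence $|G(t)|\le e^8\sqrt V$ for $|t|\le2$.

\emph{Step 3: truncation.}
By Cauchy's estimate, the coefficient of $t^m$ in $G$ has modulus at most $2^{-m}e^8\sqrt V$. The Taylor polynomial of degree $k$ is therefore within $2^{-k}e^8\sqrt V$ of $G$ on $[0,1]$. This is at most $\epsilon_h/16$ for $k=\lceil\log_2(2+16e^8\sqrt V/\epsilon_h)\rceil$. Lemma~\ref{lem:markov} gives $N^{1-\eta}\le18\cdot36\,k^2$, and taking square roots proves the claim.
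\end{proof}

\subsection{Proofs of the Main Theorems in Section~\ref{sec:main}}

\subsubsection{The Proof of Lemma~\ref{lem:proj}}
\begin{proof}
(a) Write $\Pi_Q=\Pi^{(1)}\cdots\Pi^{(2d)}$, where $\Pi^{(m)}$ is the weighted projection onto polynomials of degree at most $\ell$ in the $m$-th coordinate. As an operator on $C(Q)$, each $\Pi^{(m)}$ has norm bounded in terms of $\ell$ alone.

On a segment of $Q$ in direction $m$, the function $g_i$ is within $B2^{-js}$ of its Taylor polynomial of degree $\ell$, and $\Pi^{(m)}$ reproduces that polynomial. Hence $\|(I-\Pi^{(m)})g_i\|_\infty\le C2^{-js}$. Part (a) follows from
\[
I-\Pi_Q=\sum_{m=1}^{2d}\Pi^{(1)}\cdots\Pi^{(m-1)}(I-\Pi^{(m)}).
\]

(b) For $j\ge1$, part (a) bounds the left side of \eqref{eq:theta} by $C2^{-js}$ on $Q$. Its coefficients obey the same bound, because the $e_\alpha$ are orthonormal for a probability density. For $j=0$, the coefficients are bounded by \eqref{eq:phi}. Thus $|\theta_u(f)|\le1$ if $A_0$ is large enough.

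Expanding each $e_{Q',\alpha'}$ in the basis $(e_{Q,\alpha})_\alpha$ gives
\[
A_02^{-js}\theta_{i,Q,\alpha}=c_{i,Q,\alpha}-\sum_{\alpha'}\sigma_{\alpha\alpha'}\,c_{i,Q',\alpha'}.
\]
The numbers $\sigma_{\alpha\alpha'}$ depend only on which of the $4^d$ children of $Q'$ the cube $Q$ is, and the sum is absent for $j=0$. Substituting \eqref{eq:phi} defines $\chi_u$ and proves its bound.

(c) At $\theta=\theta(f)$, the sum in \eqref{eq:FJ} telescopes to $\Pi_Qg_i(z)$. Now apply (a).
\end{proof}

\subsubsection{The Proof of Theorem~\ref{thm:tree}}
\begin{proof}
Fix $\epsilon>0$. Say that a closed interval $I$ has rank $r\in\{0,1,\dots\}$ if its length is $|I|=\epsilon(3/2)^r$. For $r\ge1$, let $I^-$ and $I^+$ be its lower and upper two thirds. Both have rank $r-1$.

Apply Lemma~\ref{lem:thr} with the endpoints of the middle third of $I$ as the two thresholds. Compose the resulting polynomial with $x\mapsto\mathbb P(\mathrm{Bin}(8r+1,x)>4r)$, and call the result $p_I$. It takes values in $[0,1]$ and has degree at most $Cr(2/3)^rS/\epsilon$, with $C$ absolute. By Hoeffding's inequality,
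\begin{equation}\label{eq:amp}
p_I(\theta)\le e^{-r}\ \text{ if }F(\theta)\in I\setminus I^+,\qquad1-p_I(\theta)\le e^{-r}\ \text{ if }F(\theta)\in I\setminus I^-.
\end{equation}

Let $P_I$ be the midpoint of $I$ if $I$ has rank $0$. Otherwise put
\[
P_I=p_IP_{I^+}+(1-p_I)P_{I^-}.
\]
By induction, $P_I$ maps the cube into $I$. Its degree is at most $\sum_{r\ge1}Cr(2/3)^rS/\epsilon=C_1S/\epsilon$, with $C_1$ absolute.

Let $E_r$ be the supremum of $|P_I(\theta)-F(\theta)|$ over all $I$ of rank $r$ and all $\theta$ with $F(\theta)\in I$. At most one of $I^\pm$ misses $F(\theta)$, and by \eqref{eq:amp} it receives weight at most $e^{-r}$. Hence $E_0\le\epsilon$ and $E_r\le E_{r-1}+e^{-r}\epsilon(3/2)^r$. This gives $E_r\le3\epsilon$ for all $r$.

Finally, take $\epsilon=C_1S/k$ and $P=P_I$, where $I$ has a rank large enough to contain the range of $F$.
\end{proof}

\subsubsection{The Proof of Lemma~\ref{lem:alg}}
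\begin{proof}
In the tree of dyadic cubes of levels $0,\dots,J$, replace each cube by a path of $d(\ell+1)^{2d}$ nodes, one for each of its variables. Attach the children of the cube to the last node of this path. Every depth that arises from level $j$ then has $4^{dj}$ nodes. By \eqref{eq:FJ}, the leaf functions $F_Q$ satisfy the hypothesis of Theorem~\ref{thm:tree} with constant $C2^{-js}$ at these depths. Since $k^{1/d}\le2^J\le2k^{1/d}$,
\[
S\le C\Big(\sum_{j=0}^J2^{j(d-s)/2}\Big)^2\le C\cdot\begin{cases}1,&d<s,\\ \log^2k,&d=s,\\ k^{1-s/d},&d>s.\end{cases}
\]
Thus $|P_k-F_J|\le C\rho_k$ on the cube. By independence and Lemma~\ref{lem:proj}(b), $\E_f[\hat L_k]=P_k(\theta(f))$, and $\theta(f)$ lies in the cube. Lemma~\ref{lem:proj}(c) then gives
\[
|\E_f[\hat L_k]-L(f)|\le C\rho_k+Ck^{-s/d}\le C\rho_k.
\]

For the second claim, note that there are $M\le Ck^2$ variables, that $|\chi_u|\le k^C$, and that $|P_k|\le F_J+C\rho_k\le C$ on the cube. Expand $P_k$ in products of Chebyshev polynomials. There are at most $(M+1)^k$ terms. Each involves at most $k$ variables, so orthogonality bounds its coefficient by $C2^k$. By the three-term recurrence, the absolute monomial coefficients of the Chebyshev polynomial of degree $m$ sum to at most $3^m$. The absolute monomial coefficients of $P_k$ therefore sum to at most $C(6(M+1))^k$, and $|\hat L_k|\le k^{Ck}$ follows.
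\end{proof}

\subsubsection{The Proof of Theorem~\ref{thm:bias}}
\begin{proof}
The upper bound is Lemma~\ref{lem:alg} with $k=n$. For the lower bound, let $T$ be any integrable estimator, and use the family of Section~\ref{sec:family} twice.

First take $h=1$. Then $N=1$, $L(f_\vartheta)=c_1|\vartheta|$, and $\E_\vartheta[T]$ is a polynomial of degree at most $n$. By Bernstein's theorem, the worst-case bias is at least $c/n$.

Next take $1/h=\lfloor(6n)^{1/d}\rfloor+1$, so that $N>36n^2$. Let $\pi_0=\delta_0$ and $\pi_1=\delta_1$. Each monomial of \eqref{eq:lik} involves at most $n$ variables, so $G$ has degree at most $n$. If \eqref{eq:small} held, Lemma~\ref{lem:markov} would give $N\le36n^2$. Hence the worst-case bias exceeds $\epsilon_h/16\ge cn^{-s/d}$.
\end{proof}

\subsubsection{The Proof of Theorem~\ref{thm:trade}}
\begin{proof}
An estimator that satisfies \eqref{eq:small} and has variance at most $e^{n^\gamma}$ has $\E_\vartheta[T^2]\le e^{n^\gamma}+4\epsilon_h^2$. If $h$ meets the conditions of Lemma~\ref{lem:var}, the existence of such an estimator implies
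\begin{equation}\label{eq:contra}
h^{-d(1-\eta)}\le C\big(n^\gamma+\log(1/h)\big).
\end{equation}
So $b_n(e^{n^\gamma})\ge\epsilon_h/16$ whenever those conditions hold and \eqref{eq:contra} fails.

(a) Choose $\eta$ with $(1-\eta)\gamma_0>\gamma$, and let
\begin{equation}\label{eq:h}
1/h=\big\lceil(C_*n/\log n)^{1/(2s+2+2d)}\big\rceil.
\end{equation}
Then $nh^{2s+2+2d}\le(\log n)/C_*$, and $\log(1/h)\ge c\log n$ for large $n$. The conditions of Lemma~\ref{lem:var} thus hold for a large enough constant $C_*\ge1$ and all large $n$. The left side of \eqref{eq:contra} is at least $(n/\log n)^{(1-\eta)\gamma_0}$, so \eqref{eq:contra} fails for large $n$. This gives the lower bound $\epsilon_h/16\ge c_\gamma r_n$. The upper bound follows from $\E_f[(\tilde L-L(f))^2]\le Cr_n^2$, which is proved independently in Section~\ref{sec:riskproof}.

(b) Fix $\gamma'>\gamma$, choose $\eta$ with $(1-\eta)\gamma'>\gamma$, and let $1/h=\lceil n^{\gamma'/d}\rceil$. Since $\gamma'>\gamma_0$, we have $nh^{2s+2+2d}\to0$, so Lemma~\ref{lem:var} applies for large $n$. Again \eqref{eq:contra} fails, and hence $b_n(e^{n^\gamma})\ge cn^{-s\gamma'/d}$ for large $n$. Letting $\gamma'\downarrow\gamma$ and also using $b_n(e^{n^\gamma})\ge b_n\ge cn^{-\min\{1,s/d\}}$ proves the lower bound.

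For the upper bound, apply Lemma~\ref{lem:alg} with $k=\lfloor c'n^{\bar\gamma}/\log n\rfloor$. If $c'$ is small and $n$ is large, then $2\le k\le n$ and the variance is at most $k^{2Ck}\le e^{n^\gamma}$. The bias is at most $C\rho_k=n^{-\bar\gamma\min\{1,s/d\}+o(1)}$.
\end{proof}

\section{SUPPLEMENTARY OF SECTION~\ref{sec:close}}

\subsection{Proof of Theorem~\ref{thm:risk}}\label{sec:riskproof}
\begin{proof}
Let $h=2^{-j}$. By Lemma~\ref{lem:proj}(a),
\[
|\tilde L-L(f)|\le Ch^s+C\max_u|\hat c_u-c_u|,
\]
where $u$ ranges over at most $Ch^{-2d}$ triples. By \eqref{eq:phi}, $|\varphi_u|\le Ch^{-1-2d}$ and $\E_f[\varphi_u(Z_1)^2]\le Ch^{-2-2d}$. Put $t=C\log n+\log(1/\beta)$. Bernstein's concentration inequality and a union bound show that, with probability at least $1-\beta$,
\[
\max_u|\hat c_u-c_u|\le C\Big(\sqrt{\frac t{nh^{2+2d}}}+\frac t{nh^{1+2d}}\Big)\le Ch^s\Big(\sqrt{\frac t{\log n}}+\frac t{\log n}\Big).
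\]
The last step uses $nh^{2s+2+2d}\ge c\log n$ and $h\le1$. Since $h^s\le r_n$, this proves the confidence bound. Integrating the tail gives the bound on the mean squared error.

For the converse, take $\eta=1/2$ and $h$ as in \eqref{eq:h}, so that Lemma~\ref{lem:var} applies and $\epsilon_h\ge cr_n$. Suppose that $\mathbb P_\vartheta(|T-L(f_\vartheta)|>\epsilon_h/32)\le1/32$ for all $\vartheta$. The projection of $T$ onto $[0,\epsilon_h]$ then satisfies \eqref{eq:small} and has second moment at most $\epsilon_h^2$. Lemma~\ref{lem:var} gives $h^{-d/2}\le C$, which is false for large $n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Let $v_k(x)$ and $\hat v_k(x)$ be the probabilities that $\Sigma$ and $\hat\Sigma$ satisfy $\phi_1\,\mathcal U^{\le k}\phi_2$ from $x$. They agree for $k=0$. For every $k$ they also agree at the states where $\phi_2$ holds or $\phi_1$ fails. At any other state $x$, with representative $\bar x$,
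\[
v_k(x)=\int_{D_Y}v_{k-1}(y)f(y,x)\,dy,\qquad\hat v_k(x)=\int_{D_Y}\hat v_{k-1}(y)f(y,\bar x)\,dy.
\]
We have $|f(y,x)-f(y,\bar x)|\le\delta L(f)$ on $D_Y$, and $D_Y$ has volume one. Hence
\[
\|v_k-\hat v_k\|_\infty\le\|v_{k-1}-\hat v_{k-1}\|_\infty+\delta L(f).
\]
Iterating gives the bound $k_0\delta L(f)$. By Theorem~\ref{thm:risk}, $L(f)\le\tilde L+w_{n,\beta}$ with probability at least $1-\beta$.
\end{proof}

\end{document}
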